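# Strategyproof Clustering in Every Metric Space with Exponential Clocks and a Self-Tuned Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data points are reported by agents who each want a nearby center, standard clustering algorithms reward lying. In general metric spaces, strategyproof mechanisms with a constant approximation ratio have been known for up to two centers, or when agents can be barred from using some centers. We give mechanisms for any number of clusters that place no restriction on the agents. For $k$-median with a penalty per center, we obtain ratio $5/2$ in every metric space. The previous bound was $O(\log n)$ and held only on the line. For $k$-median with a target $k$, we obtain $2+\epsilon$ times the optimal $k$-median cost, using $O(k/\epsilon)$ centers in expectation and never more than $O(k^2/\epsilon^2)$. The centers are the winners of a race between exponential clocks. The speed of the race is tuned so that a losing agent has no effect on the outcome, which also gives an exact formula for the law of the winners. We do not resolve the version with exactly $k$ centers.

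## 1 Introduction

A learner wants to summarize points $x_1,\dots,x_n$ of a metric space $(M,d)$ by a small set $S$ of centers, keeping $\mathrm{cost}(S)=\sum_i d(x_i,S)$ low. Each point is known only to one agent, who suffers $d(x_i,S)$. This happens in model personalization [15]. There $x_i$ is the target predictor of client $i$, the metric is disagreement under a common input distribution, and each client uses the best of a few deployed models. A randomized mechanism $\mathcal M$, which uses no payments, is *strategyproof* if

$$\mathbb E\,d\big(a,\mathcal M(a,x_{-i})\big)\le \mathbb E\,d\big(a,\mathcal M(b,x_{-i})\big)\qquad\text{for all } i,\ x_{-i}\text{ and } a,b\in M .$$

Sampling centers in proportion to distance is strategyproof for two centers, but not for three [14]. The difficulty is that a false report changes which *other* agents become centers. To our knowledge, it has remained open whether strategyproof clustering with many centers can achieve a ratio independent of $n$ in general metrics, even if extra centers are allowed or centers are only penalized.

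We answer both of these versions positively. In our basic mechanisms, a report matters only if it is selected, and then it can only remove other centers.

### 1.1 Truthful Clustering via Exponential Clocks

Fix a speed $\lambda>0$ and give the agents independent clocks $t_i\sim\mathrm{Exp}(1)$. At time $t_j$, a front leaves the reported point $x_j$ at speed $\lambda$. Agent $i$ *wins* if her clock rings before any front reaches her:

$$t_i<t_j+d(x_i,x_j)/\lambda\qquad\text{for all } j\ne i .$$

The *race at speed $\lambda$* opens a center at each winner's report. Our first result concerns the penalized objective, also known as facility location with uniform opening costs.

**Theorem 1.** *In every metric space and for every penalty $f>0$, the race at speed $\lambda=4f$ is strategyproof, and its output $S$ satisfies*

$$\mathbb E\big[\mathrm{cost}(S)+f|S|\big]\le \tfrac52\,\inf_{S^*\subseteq M}\big(\mathrm{cost}(S^*)+f|S^*|\big).$$

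### 1.2 Guarantees for $k$-Median

Let $\mathrm{OPT}_k$ be the infimum of the cost over sets of at most $k$ points of $M$. The right speed is now of order $\mathrm{OPT}_k/k$. Computing this number from the reports would give losing agents influence, so we read the speed off the clocks instead. A further step bounds the number of centers surely while keeping exact truthfulness.

**Theorem 2.** *For every metric space, every $k\ge1$ and every $\epsilon\in(0,1]$, there is a strategyproof mechanism whose output $S$ consists of reported points and satisfies*

$$\mathbb E\,\mathrm{cost}(S)\le(2+\epsilon)\,\mathrm{OPT}_k,\qquad \mathbb E|S|=O(k/\epsilon),\qquad |S|=O(k^2/\epsilon^2)\ \text{ always}.$$

*The implied constants are absolute.*

**Remark 3.** The factor $2$ cannot be improved by any algorithm that selects $o(n)$ reported points in expectation. On the $n$ leaves of a unit star, $\mathrm{OPT}_1\le n$, while any set $S$ of leaves costs $2(n-|S|)$.

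| | Space | Centers | Ratio | Agents may use any center |
|---|---|---|---|---|
| [7] | line | penalized | $O(\log n)$ | yes |
| [7] | any metric | penalized | $8$ | no |
| **Theorem 1** | any metric | penalized | $5/2$ | yes |
| [14] | any metric | $k=2$ | $4$ | yes |
| [2, 11] | line | $k=3$ | $O(1)$ | yes |
| [9] | line | $k$ | $n$ | yes |
| [7] | any metric | $k$ | $4k$ | no |
| **Theorem 2** | any metric | $O(k/\epsilon)$ expected, $O(k^2/\epsilon^2)$ always | $2+\epsilon$ | yes |

*Table 1: Strategyproof clustering. Theorem 2 is a bicriteria guarantee: it opens more than $k$ centers and is compared with $\mathrm{OPT}_k$.*

### 1.3 Related Work

Table 1 lists the closest results. Fotakis and Tzamos [7] obtain ratios independent of $n$ in all metrics, but their mechanisms are *winner-imposing*: an agent whose report is selected must use that center. Their penalized mechanism builds on Meyerson's online algorithm [17]. The balance between a higher chance of selection and a worse location, which our Lemma 6 refines, comes from [14, 7]. Aziz, Mackenzie and Suzuki [2] and Jia [11] recently obtained constant ratios for three centers on the line. Deterministic anonymous mechanisms have unbounded ratio for $k\ge3$ [8].

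The model goes back to [20]. Strategyproof learning of a single predictor is studied in [6, 16, 4, 10]. Without incentives, bicriteria guarantees are standard in clustering [13, 1].

The fixed-speed race is the Johnson–Mehl growth model [12], and related exponential shifts are used in graph decomposition [18]. Lemma 10 adapts the exponential decay argument of Clarkson and Shor [5]. Corollary 8 uses the leave-one-out argument for stable compression schemes (see [3]). The idea of paying for small incentive errors with a strictly truthful component appears in [19].

## 2 Races with a Self-Tuned Speed

A *site* is a pair $z=(x_z,t_z)\in M\times(0,\infty)$, and distances between sites refer to their locations. A *configuration* $\Pi$ is a finite set of sites with distinct times. We write $\Pi+z$ for $\Pi\cup\{z\}$. For distinct sites $y,z$ and a speed $\lambda>0$:

- $y$ *beats* $z$ if $d(y,z)\le\lambda(t_z-t_y)$;
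- $y$ and $z$ are *$\lambda$-separated* if $d(y,z)>\lambda(t_y+t_z)$.

Let $J_\lambda(\Pi)$ be the set of unbeaten sites, and let

$$\varphi_\lambda(x;\Pi)=\min_{z\in\Pi}\big(t_z+d(x,z)/\lambda\big).$$

A new site $(x,t)$ is unbeaten exactly when $t<\varphi_\lambda(x;\Pi)$, and every $z\in J_\lambda(\Pi)$ has $t_z=\varphi_\lambda(x_z;\Pi)$. As $\lambda$ grows, $\varphi_\lambda$ is nonincreasing and $\lambda\varphi_\lambda$ is nondecreasing. The triangle inequality gives two facts.

**(F1)** Beating is transitive and persists at higher speeds. Hence every site outside $J_\lambda$ is beaten by a site of $J_\lambda$, and the minimum defining $\varphi_\lambda$ is attained in $J_\lambda$.

**(F2)** If $y$ beats $z$ at speed $\lambda$, and $z$ is $\lambda$-separated from $v$, then so is $y$. Hence any pairwise $\lambda$-separated family can be moved into $J_\lambda$ without changing its size or increasing any time.

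**Definition 1.** For $q\ge2$, let $\mu_q(\Pi)$ be the largest $\lambda\in2^{\mathbb Z}$ for which $\Pi$ contains $q$ pairwise $\lambda$-separated sites. The *tuned race* outputs $J(\Pi)=J_{\mu_q(\Pi)}(\Pi)$, and we write $\varphi_\Pi=\varphi_{\mu_q(\Pi)}(\cdot\,;\Pi)$. If $\Pi$ occupies fewer than $q$ locations, we set $\mu_q(\Pi)=0$ and let $J(\Pi)$ consist of the earliest site at each location.

By (F2), every location is also opened when there are exactly $q$ of them. The tuned race responds to a new agent in the same way as a race at fixed speed.

**Lemma 4.** *Let $\mu_q(\Pi)>0$ and $z=(b,t)$. Then $J(\Pi+z)\subseteq J(\Pi)+z$, and $z\in J(\Pi+z)$ if and only if $t<\varphi_\Pi(b)$. If $z\notin J(\Pi+z)$, then inserting $z$ changes neither $\mu_q$ nor $J$.*

Call a configuration $S$ *reduced* if $\mu_q(S)>0$ and $J(S)=S$. Given the agents' locations $(x_j)$, put $\Phi_S=\sum_j\varphi_S(x_j)$. We write $\int dS$ for the sum over subsets of agents of the Lebesgue integral over their times.

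**Lemma 5.** *Let $\Pi=\{(x_j,t_j)\}$ have independent $\mathrm{Exp}(1)$ times and at least $q$ distinct locations. For every measurable $g\ge0$,*

$$\mathbb E\,g(J(\Pi))=\int_{S\text{ reduced}}g(S)\,e^{-\Phi_S}\,dS .$$

## 3 Truthfulness and Accuracy of the Race

### 3.1 The Cost of Lying

Fix an agent with true point $a$ and false report $b$, and put $\delta=d(a,b)$. Let $\Pi$ be the configuration of the other agents, with $\mu=\mu_q(\Pi)>0$. Define

$$\varphi=\varphi_\Pi(a),\qquad h=\mu\varphi,\qquad c=d(a,J(\Pi)),\qquad w=h-c,\qquad p=1-e^{-\varphi}.$$

Let the *root* $\rho\in J(\Pi)$ be a site attaining $\varphi$. Since $d(a,\rho)\ge c$,

$$h=\mu t_\rho+d(a,\rho),\qquad 0<\mu t_\rho\le w. \tag{1}$$

**Lemma 6.** *Conditionally on $\Pi$, reporting $b$ instead of $a$ raises the agent's expected cost by at least*

$$W(\Pi)=p\cdot\max\Big\{\min\big(c,\ \delta^2/h\big),\ \ \frac{\delta w}{2h}\,\mathbf 1[\delta\le h/8]\Big\}.$$

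*The same holds at a fixed speed $\lambda$, with $\lambda$ in place of $\mu$.*

Note that $0\le W\le\delta$ and $W(\Pi)=W(J(\Pi))$. Doubling all times halves $\mu$, doubles $\varphi_\Pi$, and preserves $h$ and $c$. It therefore at most doubles $W$.

### 3.2 Approximation and Generalization

**Theorem 7.** *Let $s\ge3$ and $q=k+s$. The tuned race is strategyproof, and*

$$\mathbb E\,\mathrm{cost}(J)\le(2+7k/s)\,\mathrm{OPT}_k,\qquad \mathbb E|J|\le10q .$$

Because losers have no influence, the centers also serve unseen agents, with no assumption on dimension.

**Corollary 8.** *Let $M$ be separable with diameter at most $1$, and let $x,x_1,\dots,x_n$ be i.i.d. The tuned race on $x_1,\dots,x_n$ satisfies*

$$\mathbb E\,d(x,J)\le(2+7k/s)\inf_{|S^*|\le k}\mathbb E\,d(x,S^*)+\frac{10q}{n+1}.$$

## 4 Capping the Number of Centers

The tuned race occasionally opens very many centers. Truncating it carelessly would let an agent free a slot by lying. We discard winners in a way that lets us control this effect. From now on, $C$ denotes an absolute constant that may change from line to line.

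The *level* $\ell(z)$ of a site is the largest $\lambda\in2^{\mathbb Z}$ with $z\in J_\lambda(\Pi)$. It is $\infty$ for the earliest site, and $0$ if there is no such $\lambda$. A site *outranks* another if it has a higher level, or the same level and an earlier time. Let $\Pi_{<t}$ be the set of sites with times below $t$.

**Definition 2.** Let $K\ge q+2$, and give each site the speed

$$\lambda_z=\max\{\mu_q(\Pi),\ 32\,\mu_K(\Pi_{<t_z})\}.$$

A site $z$ is *eligible* if $\ell(z)\ge\lambda_z$. It is *crowded* if at least $K$ sites outrank it and are not $(\lambda_z/16)$-separated from it. The *capped race* opens the set $O(\Pi)$ of eligible sites that are not crowded. If $\mu_q(\Pi)=0$, it opens $J(\Pi)$.

For $\mu=\mu_q(\Pi)>0$, put

$$N=|J_{\mu/16}(\Pi)|,\qquad \Lambda=\max\{\mu,\ 32\mu_K(\Pi)\}\le32\mu .$$

**Lemma 9.** *Let $\mu>0$.*

1. *We have $O(\Pi)\subseteq J(\Pi)$ and $|O(\Pi)|\le6K^2$. If $N\le K-1$, then $O(\Pi)=J(\Pi)$.*
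2. *Let $\nu\le\mu/16$ be a power of two. Deleting a site that is beaten at speed $\nu$ does not change $O$. Moreover, $O$ is determined by the order of the times and by the beating and separation relations at dyadic speeds $\lambda\ge\nu$.*
3. *From every site $z$ there is a path of sites to $O(\Pi)$ with at most $|J_\Lambda|$ steps, all times at most $1.15\,t_z$, and all steps of length at most $\Lambda t_z$. If $z\in J_\Lambda$, the steps have length at most $\Lambda t_z/6$.*

The cap acts only when $N$ is large. It is not enough to show that this event is rare, because the margin $W$ can be arbitrarily small. We need it to be rare *relative to the margin*.

Call $S\subseteq\Pi$ a *proxy* of $\Pi$ if $S$ is reduced, $|S|\le2q+1$, and $\varphi_S\le A\varphi_\Pi$ everywhere, where $A=2^{12}$. Every configuration with $\mu>0$ has a proxy (Lemma 12).

**Lemma 10.** *There is an absolute constant $\theta>0$ with the following property. Let $\Pi$ be as in Lemma 5, and suppose that $g\ge0$ at most doubles when all times are doubled. Then*

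$$\mathbb E\Big[e^{\theta N}(1+\Phi_\Pi)\max_{S\text{ proxy of }\Pi}g(S)\Big]\le C^q\,\mathbb E\,g(J(\Pi)).$$

*In particular, $\mathbb E\,e^{\theta N}\le C^q$.*

**Lemma 11.** *In the setting of Section 3.1, let $G(\Pi)$ be the conditional expected increase in cost from reporting $b$ to the capped race. If $N\le K-2$, then $G(\Pi)\ge W(\Pi)$. In all cases,*

$$G(\Pi)\ge W(\Pi)-CN^2(1+\Phi_\Pi)\max_{S\text{ proxy of }\Pi}W(S).$$

**Proof of Theorem 2.** Run the capped race with $s=\lceil8k/\epsilon\rceil$, $q=k+s$ and $K=C_0q$, where $C_0$ is a large absolute integer. The size bounds follow from Lemma 9(1) and Theorem 7.

If the other agents occupy fewer than $q$ locations, every reported location is opened and the truthful cost is zero. Otherwise, Lemma 11 and Lemma 10 with $g=W$ give

$$\mathbb E\,G\ge\Big(1-C^q\sup_{u\ge K-1}u^2e^{-\theta u}\Big)\,\mathbb E\,W\ge0$$

for large $C_0$. So the mechanism is strategyproof. Appendix B shows that the cap adds at most $(k/s)\mathrm{OPT}_k$ to the cost bound of Theorem 7, which gives ratio $2+8k/s\le2+\epsilon$. ∎

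The fixed-speed race needs $O(n^2)$ distance evaluations. The tuned and capped races can scan the $O(n^2)$ relevant speeds downward and, by (F2), search for separated families among at most $N$ sites. Since $\binom Nm\le\theta^{-m}e^{\theta N}$, their expected running time is $2^{O(q)}\mathrm{poly}(n)$.

## 5 Conclusion

Exact strategyproofness is compatible with constant-factor clustering in every metric space, for both the penalized and the bicriteria $k$-median problem. Our arguments do not give a mechanism with exactly $k$ centers, a sure bound of $O(k)$ centers, or a running time polynomial in $k$ for Theorem 2. The constant $C_0$ is large, and we have not tried to optimize it.

## Appendix A: Analysis of the Uncapped Race

**Proof of Lemma 4.** Let $\mu=\mu_q(\Pi)$ and $\mu^+=\mu_q(\Pi+z)\ge\mu$. The inclusion follows from (F1).

If $z$ is beaten at speed $\mu^+$, then (F2) gives a $\mu^+$-separated family of size $q$ inside $\Pi$. Hence $\mu^+=\mu$ and $t\ge\varphi_\Pi(b)$. By transitivity, everything that $z$ beats was already beaten, so $J$ is unchanged.

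If $z$ is unbeaten at speed $\mu^+$, it is unbeaten at speed $\mu$, so $t<\varphi_\Pi(b)$. ∎

**Proof of Lemma 5.** Let $S\subseteq\Pi$ have index set $I$. We claim that $J(\Pi)=S$ if and only if $S$ is reduced and $t_j\ge\varphi_S(x_j)$ for all $j\notin I$. Sufficiency follows by inserting the other sites one at a time and applying Lemma 4. For necessity, (F2) gives $\mu_q(J(\Pi))=\mu_q(\Pi)$, and then (F1) applies.

Each $j\notin I$ therefore contributes the probability $e^{-\varphi_S(x_j)}$. Each $j\in I$ contributes the density $e^{-t_j}=e^{-\varphi_S(x_j)}$. ∎

**Proof of Lemma 6.** The conclusions of Lemma 4 about $J$ also hold at a fixed speed, by (F1), so we treat both races together.

The truthful expected cost is $(1-p)c$. Since $\varphi_\Pi(b)\le(1+\delta/h)\varphi$, concavity shows that the report $b$ wins with probability at most $(1+\delta/h)p$. The cost is $c$ if it loses, and at least $\min(\delta,c)$ if it wins. The increase in expected cost is therefore at least

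$$p\big[c-(1+\delta/h)(c-\delta)_+\big]=\begin{cases}p\,\delta(w+\delta)/h,&\delta\le c,\\ p\,c,&\delta>c.\end{cases}$$

This proves the claim unless $c<\delta\le h/8$.

In that case, the cost of the lie is always at least $c$. Suppose the agent's clock satisfies $t<\varphi/2$, which has probability at least $p/2$. Any site $y\in\Pi$ with $d(a,y)<\delta$ has $\mu t_y\ge h-\delta$. Thus $\mu(t_y-t)\ge3h/8\ge2\delta\ge d(b,y)$, and $(b,t)$ beats $y$. The cost is then at least $\delta$. So the increase is at least $pc+\frac p2(\delta-c)\ge\max\{pc,\ p\delta/2\}\ge W$. ∎

For the cost bounds, fix a comparison set $S^*$ with cost $V$, and group the agents by their nearest point of $S^*$. For a nonempty group $Q$, let $V_Q$ be its cost and $z_Q$ its earliest site, with time $t_Q$. The earliest agent is uniform in $Q$ and independent of $t_Q$, and $|Q|t_Q\sim\mathrm{Exp}(1)$. The triangle inequality gives $\mathbb E\sum_{j\in Q}d(x_j,z_Q)\le2V_Q$. Hence every random set $S$ of centers satisfies

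$$\mathbb E\,\mathrm{cost}(S)\le2V+\sum_Q\mathbb E\big[|Q|\,d(z_Q,S)\big]. \tag{2}$$

**Proof of Theorem 1.** Strategyproofness follows from Lemma 6, the case $n=1$ being trivial.

An agent $j\in Q$ other than the earliest can win only if $t_j-t_Q<d(x_j,z_Q)/\lambda$. By memorylessness, this has conditional probability at most $d(x_j,z_Q)/\lambda$. Therefore $\mathbb E|J_\lambda|\le|S^*|+2V/\lambda$.

If there are no agents outside $Q$, then $z_Q$ wins. Otherwise, let $y$ be the earliest minimizer of $\lambda t_y+d(z_Q,y)$ over sites outside $Q$, and put $L=d(z_Q,y)$. Then $L$ is independent of $t_Q$. If $z_Q$ loses, then $y$ beats it, so $t_Q\ge L/\lambda$. In that case $y$ wins, because a site beating $y$ would lie outside $Q$ and be an earlier minimizer. Consequently,

$$\mathbb E\big[|Q|\,d(z_Q,J_\lambda)\big]\le\mathbb E\big[|Q|L\,e^{-|Q|L/\lambda}\big]\le\lambda/e .$$

With $\lambda=4f$, inequality (2) bounds the expected objective by $(1+4/e)f|S^*|+\frac52V$, and $1+4/e<\frac52$. ∎

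**Proof of Theorem 7.** If the other agents occupy fewer than $q$ locations, the truthful cost is zero. Otherwise Lemma 6 gives strategyproofness. For the remaining claims we may assume that there are more than $q$ locations. Let $\Pi$ now be the full configuration and $\mu=\mu_q(\Pi)$.

*Cost.* Let $|S^*|\le k$. A $\lambda$-separated family contains at most one agent per group with $d(x_j,S^*)\le\lambda t_j$. So $\mu\ge\lambda$ forces at least $s$ agents to have $t_j<d(x_j,S^*)/\lambda$. A union bound gives

$$\Pr(\mu\ge\lambda)\le\frac{(V/\lambda)^s}{s!}\le\Big(\frac{eV}{s\lambda}\Big)^s,\qquad\text{so}\qquad\mathbb E\,\mu^2\le\frac s{s-2}\Big(\frac{eV}s\Big)^2\le3\Big(\frac{eV}s\Big)^2. \tag{3}$$

By (F1), $d(z_Q,J)\le\mu t_Q$. By Cauchy–Schwarz, each term of the sum in (2) is at most $\sqrt6\,eV/s\le7V/s$.

*Size.* Let $\Pi_{-i}$ omit agent $i$, and put $\varphi_i=\varphi_{\Pi_{-i}}(x_i)$. Lemma 4 and concavity give

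$$\Pr(i\text{ wins})=\Pr(t_i<\varphi_i)\le5\Pr(t_i<\varphi_i/5).$$

Consider the agents with $t_i<\varphi_i/5$. Those with $\mu_q(\Pi_{-i})<\mu$ belong to every $\mu$-separated family of size $q$, so there are at most $q$ of them. Each remaining one satisfies, for every earlier site $y$,

$$d(x_i,y)\ge\mu(\varphi_i-t_y)>\mu(5t_i-t_y)\ge2\mu(t_i+t_y).$$

These agents are pairwise $2\mu$-separated, so there are fewer than $q$ of them. Hence $\mathbb E|J|\le10q$. ∎

**Proof of Corollary 8.** Add $x$ as agent $n+1$ with its own clock, and let $J^+$ be the new output. If this agent loses, then $d(x,J)=d(x,J^+)$. This follows from Lemma 4, or is immediate when the first $n$ agents occupy fewer than $q$ locations. By exchangeability,

$$\mathbb E\,d(x,J)\le\frac{\mathbb E\,\mathrm{cost}(J^+)+\mathbb E|J^+|}{n+1}.$$

Now apply Theorem 7, and bound the sample optimum by the cost of any fixed $S^*$. ∎

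## Appendix B: Structure and Rarity of the Cap

We use the following observation repeatedly. If $y,z\in J_\lambda$ are not $(\lambda/16)$-separated, then $\lambda|t_y-t_z|<d(y,z)\le\lambda(t_y+t_z)/16$. Therefore

$$t_y<\tfrac{17}{15}t_z,\qquad d(y,z)\le\tfrac2{15}\lambda t_z. \tag{4}$$

**Proof of Lemma 9.** *Part 1.* Every $\lambda_z$ lies in $\{\mu,2\mu,\dots,32\mu\}$, so $O\subseteq J$. Fix one of these six values $\lambda$. Among the open sites with $\lambda_z=\lambda$, join two if they are not $(\lambda/16)$-separated. Each vertex has fewer than $K$ neighbors that outrank it, so greedy coloring uses at most $K$ colors.

A color class has at most $K$ members. Otherwise its latest member $z$ would have $\mu_K(\Pi_{<t_z})\ge\lambda/16$, and so $\lambda_z\ge2\lambda$. Thus $|O|\le6K^2$.

If $N\le K-1$, then (F2) gives $\mu_K(\Pi)\le\mu/32$, so every $\lambda_z$ equals $\mu$. There are also too few winners to crowd one, so $O=J$.

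*Part 2.* The definition of $O$ uses only the order of the times, levels that are at least $\mu$, separation between sites of such levels at speeds at least $\mu/16$, and the existence of separated families at those speeds in $\Pi$ and its time prefixes. By (F1) and (F2), deleting a site beaten at speed $\nu$ affects none of these.

*Part 3.* First let $z\in J_\Lambda$. Every site $v\in J_\Lambda$ is eligible. If $v$ is not open, some $y$ outranks $v$ and is not $(\Lambda/16)$-separated from it. Then $y\in J_\Lambda$, and we step from $v$ to $y$. Rank increases at each step, so we reach an open site within $|J_\Lambda|-1$ steps.

If a step increases the time, then $\ell(y)>\ell(v)\ge\Lambda$. Since $v$ does not beat $y$ at speed $\ell(y)$, inequality (4) gives

$$t_y-t_v<\frac{d(y,v)}{\ell(y)}\le\frac2{15}\cdot\frac{\Lambda}{\ell(y)}\,t_v .$$

The values $\ell(y)$ at such steps are distinct members of $\{2\Lambda,4\Lambda,\dots\}$. So all times are at most $e^{2/15}t_z<1.15\,t_z$, and by (4) each step has length at most $\Lambda t_z/6$.

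If $z\notin J_\Lambda$, first step to a site of $J_\Lambda$ that beats it. That site is earlier than $z$ and within distance $\Lambda t_z$. ∎

**Lemma 12.** *Let $\mu_q(\Pi)>0$ and fix $a,b$. There is a reduced $S\subseteq J(\Pi)$ with $|S|\le2q+1$, $\varphi_S\le5\varphi_\Pi$ and $W(S)=W(\Pi)$.*

**Proof.** Put $\mu=\mu_q(\Pi)$. Scan $J(\Pi)$ in time order, keeping each site that is $2\mu$-separated from all those kept so far. At most $q-1$ sites are kept. Every $z\in J(\Pi)$ has a kept site $y$ with $t_y\le t_z$ and $d(y,z)\le4\mu t_z$.

Add to the kept sites a $\mu$-separated family of size $q$ in $J(\Pi)$, the root of $a$, and a winner nearest to $a$. The resulting set $S$ is reduced and has the same $\mu$, $h$ and $c$ as $\Pi$. The kept sites ensure $\varphi_S\le5\varphi_\Pi$. ∎

**Proof of Lemma 10.** Bound the maximum by a sum over index sets $I$, and condition on the sites $S$ indexed by $I$. Write $u_j=\varphi_S(x_j)$.

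If $S$ is a proxy, then $\varphi_\Pi\le\varphi_S\le A\varphi_\Pi$. The first inequality holds because $S\subseteq\Pi$ and $\mu_q(S)\le\mu_q(\Pi)$. So $\Phi_\Pi\le\Phi_S$, every agent has $t_j\ge u_j/A$, and every agent counted in $N$ has $t_j\le16u_j$.

Set $\theta=1/(64A)$. For $j\notin I$, memorylessness gives

$$\mathbb E\Big[\mathbf 1[t_j\ge u_j/A]\,e^{\theta\mathbf 1[t_j\le16u_j]}\Big]\le e^{-u_j/A}\big(1+16(e^\theta-1)u_j\big)\le e^{-u_j/(2A)}.$$

Each $j\in I$ contributes the density $e^{-u_j}\le e^{-u_j/(2A)}$ and a factor of at most $e^\theta$. Using $1+\Phi\le4Ae^{\Phi/(4A)}$, the expectation in the lemma is at most

$$4A\,e^{\theta(2q+1)}\int_{S\text{ reduced},\ |S|\le2q+1}g(S)\,e^{-\Phi_S/(4A)}\,dS .$$

Now divide all times by $4A$. This is a power of two, so the substitution preserves reducedness and divides $\Phi_S$ by $4A$. The Jacobian is at most $(4A)^{2q+1}$, and the assumption on $g$ costs a further factor $4A$. What remains is at most $\int_{S\text{ reduced}} g(S)e^{-\Phi_S}dS$, which equals $\mathbb E\,g(J(\Pi))$ by Lemma 5. Taking $g=1$ and using Lemma 12 gives the last claim. ∎

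**Cost of the cap.** We may assume $\mu>0$. By Lemma 9,

$$d(z_Q,O)\le\mu t_Q\big(1+32N\,\mathbf 1[N\ge K]\big).$$

By Hölder's inequality, each term of the sum in (2) exceeds the bound used for Theorem 7 by at most

$$32\,\|\mu\|_2\,\big\||Q|t_Q\big\|_4\,\big\|N\mathbf 1[N\ge K]\big\|_4 .$$

The first norm is bounded by (3), and the second equals $24^{1/4}$. Since $\mathbb E\,e^{\theta N}\le C^q$, the third becomes arbitrarily small, uniformly in $q$, as $C_0=K/q$ grows. For large $C_0$, the product is at most $V/s$. Summing over at most $k$ groups gives the bound used in Theorem 2.

## Appendix C: Incentives under the Cap

This appendix proves Lemma 11. The quantities $\mu,N,\varphi,h,c,w,p,\rho$ all refer to the configuration $\Pi$ of the other agents. For a report $x\in\{a,b\}$ and a clock $t$, let $\Pi^+=\Pi+(x,t)$, with corresponding speeds $\mu^+$ and $\Lambda^+$. Put $L(x,t)=d(a,O(\Pi^+))$, so that

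$$G=\int_0^\infty e^{-t}\big(L(b,t)-L(a,t)\big)\,dt .$$

We ignore the finitely many values of $t$ that coincide with a time in $\Pi$.

An insertion raises $N$ by at most one. So if $N\le K-2$, the cap never acts, and Lemma 6 gives $G\ge W(\Pi)$. By Lemma 12, $W(\Pi)$ is the value of $W$ on some proxy. It therefore suffices to find a proxy $S$ with

$$G\ge-CN^2(1+\Phi_\Pi)\,W(S). \tag{5}$$

### C.1 Eligibility of the New Site

Deleting one site from a family of size $K$ leaves at least $q$ sites. Hence $\mu_K(\Pi^+)\le\mu$ and $\Lambda^+\le\max\{\mu^+,32\mu\}$.

Let $\lambda(t)=\max\{\mu,32\mu_K(\Pi_{<t})\}$. This is a nondecreasing function with values in $[\mu,32\mu]$. By Lemma 4, the new site has level at least $\mu^+$ if and only if it has level at least $\mu$. It is therefore eligible exactly when $t<\varphi_{\lambda(t)}(x;\Pi)$. The eligible times form an interval with endpoints $0$ and $T(x)$, and

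$$\varphi/32\le T(a)\le\varphi,\qquad T(b)\le(1+\delta/h)\,T(a). \tag{6}$$

For the last inequality, note that $\lambda\varphi_\lambda(a;\Pi)\ge h$ for $\lambda\ge\mu$. Thus $\varphi_\lambda(b;\Pi)\le(1+\delta/h)\varphi_\lambda(a;\Pi)$. So if $t$ is eligible at $b$, then $t/(1+\delta/h)$ is eligible at $a$.

### C.2 The Truthful Cost

We claim that, for all $t$,

$$L(a,t)\le c+CNw\le CNh, \tag{7}$$

and that *if $w\le h/31$, an eligible truthful site is open*.

Suppose first that $(a,t)$ is not eligible. Then either $\mu^+=\mu$, or $\mu^+$ is at most the level of the new site, which is below $32\mu$. In both cases $\Lambda^+\le32\mu$. Lemma 9(3), applied to $\rho$, gives $L(a,t)\le d(a,\rho)+32(N+1)\mu t_\rho$. Now (1) yields (7).

An open site has cost zero, so suppose that $(a,t)$ is eligible but crowded. Then $t<\varphi$. We first show that $\mu^+t<2h$. This is clear if $\mu^+=\mu$. Otherwise $\mu^+\ge2\mu$, and $(a,t)$ belongs to a $\mu^+$-separated family of size $q$. If $\mu^+t\ge2h$, then every other member $v$ satisfies

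$$d(\rho,v)>2h+2\mu t_v-d(a,\rho)\ge2\mu(t_\rho+t_v).$$

Replacing $(a,t)$ by $\rho$ then gives a $2\mu$-separated family of size $q$ in $\Pi$, which is impossible.

Eligibility and (1) also give $\lambda(t)t\le32\mu t_\rho+d(a,\rho)\le h+31w$. Any site crowding $(a,t)$ lies in $J(\Pi)$, so (4) yields

$$c\le\tfrac2{15}\max\{2h,\ h+31w\}.$$

If $w\le h/31$, this says $c\le4h/15$, contradicting $c=h-w$. Hence $w>h/31$. Finally, Lemma 9(3) gives $L(a,t)\le(N+1)\Lambda^+t\le32(N+1)h\le CNw$. This proves the claim.

### C.3 Small Lies: $\delta\le h/8$

Fix $y\in J_{\mu/16}(\Pi)$ and a dyadic speed $\lambda\ge\mu/16$. The three relations between $y$ and $(x,t)$, namely beating in either direction and separation, are threshold conditions on $t$. Each threshold moves by at most $\delta/\lambda$ when $x$ moves from $a$ to $b$. So the set $D$ of times at which some such relation differs has measure

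$$|D|\le96N\delta/\mu=96N\varphi\,\delta/h .$$

For $t\notin D$, Lemma 9(2) shows that the same agents are opened under both reports. Hence $L(b,t)\ge L(a,t)$ outside $D$.

*Case $w>h/31$.* By (7), $G\ge-CN^2\varphi\delta$. If $y$ is a winner nearest to $a$, then $w\le\mu t_y\le\mu\Phi_\Pi$, so $\varphi\le31\Phi_\Pi$. Also $\varphi\le(1+\varphi)p$ and $W(\Pi)\ge p\delta/62$. Thus $G\ge-CN^2(1+\Phi_\Pi)W(\Pi)$.

*Case $w\le h/31$.* Now $c>\delta$. Every open site other than the new one lies in $J(\Pi)$, so $L(b,t)\ge\delta$ for all $t$. Put $T=T(a)$ and $T'=(1+\delta/h)T$, and split the integral into three ranges.

- For $t<T$, the truthful cost is zero. This range contributes at least $\delta(1-e^{-T})$.
- The range $T<t<T'$ has probability at most $(\delta/h)(1-e^{-T})$. On it, $L(b,t)-L(a,t)\ge-h-CNw$ by (7).
- For $t>T'$, the false site is ineligible by (6), so $L(b,t)\ge c$. The difference is at least $-CNw$ on $D$ and nonnegative outside $D$.

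Adding these and using (6),

$$G\ge-CN\,\frac{p\delta w}h-CNw\,|D|\,e^{-\varphi/32}\ge-CN^2\,\frac{p\delta w}h\ge-CN^2W(\Pi),$$

where we used $\varphi e^{-\varphi/32}\le32p$. In both cases, Lemma 12 gives (5).

### C.4 Large Lies: $\delta>h/8$

Let $R=\max_tL(a,t)$, which is attained because $L(a,\cdot)$ takes finitely many values. By (7), $R\le CNh$. If $R=0$, then $G\ge0$, so assume $R>0$.

**A late clock cannot help.** Let $t>t_1:=16(\varphi+R/\mu)$. The truthful site is then beaten at speed $\mu/16$. By Lemma 9(2), $L(a,t)=d(a,O(\Pi))\le R$.

Suppose the lie opens a site $y$ with $d(a,y)<L(a,t)$. Then $t_y\le\varphi_\Pi(x_y)\le\varphi+R/\mu<t/16$, so $y\in\Pi$. The insertion does not change the levels of sites earlier than $t$, and it can only raise $\lambda_y$. Thus $y$ is eligible in $\Pi$. If $y$ were crowded in $\Pi$, then by (4) the sites crowding it would all be earlier than $t$, and they would still crowd it after the insertion. Hence $y\in O(\Pi)$, a contradiction.

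So $L(b,t)\ge L(a,t)$ for $t>t_1$. Since $t_1\le CN\varphi$,

$$G\ge-(1-e^{-t_1})R\ge-CN\,pR. \tag{8}$$

It remains to find a proxy whose margin is comparable to $pR$. Fix $t$ with $L(a,t)=R$, and let $\Pi^+=\Pi+(a,t)$. Put $r=\min\{R,h/100\}$, so that $r\ge R/(CN)$. Let $B$ be the open ball of radius $r$ around $a$, and let $\Pi'$ consist of the sites of $\Pi$ outside $B$. No site of $O(\Pi^+)$ lies in $B$, and

$$\mu t_z\ge h-r\ge0.99h\qquad\text{for every } z\in\Pi\text{ located in }B. \tag{9}$$

**Removing the ball preserves the speed.** We show that $\mu_q(\Pi')\ge\mu/16$ and $\Lambda^+\le32\mu$.

Suppose first that $32\mu_K(\Pi^+)>\mu^+$. Then $\Lambda^+=32\mu_K(\Pi^+)\le32\mu$, and $\Pi$ contains $K-1$ pairwise $(\mu/16)$-separated sites. By (9), at most one of them lies in $B$. Since $K-2\ge q$, both claims follow.

Otherwise $\Lambda^+=\mu^+$. Take a $\mu^+$-separated family of size $q$ in $J_{\mu^+}(\Pi^+)$. By (9), at most one member $z$ lies in $B$. If there is one, follow its path from Lemma 9(3). Let $y$ be the first site outside $B$, and let $v$ be its predecessor. Then $t_y\le1.15\,t_z$ and $d(y,v)\le\mu^+t_z/6$.

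If $v\ne z$, one of these two sites belongs to $\Pi$. So (9) gives $1.15\,\mu t_z\ge0.99h$, and $d(v,z)\le2r\le\mu^+t_z/12$. Whether or not $v=z$, we obtain $d(y,z)\le\mu^+t_z/4$. Every other member $u$ of the family therefore satisfies

$$d(y,u)>\mu^+\big(\tfrac34t_z+t_u\big)\ge\tfrac12\mu^+(t_y+t_u).$$

After replacing $z$ by $y$ if necessary, the family lies in $\Pi'$. Thus $\mu\ge\mu_q(\Pi')\ge\mu^+/2\ge\mu/2$, which gives both claims.

**Removing the ball preserves the arrival times of the fronts.** Follow the path of Lemma 9(3) in $\Pi^+$ from $\rho$, and let $y$ be its first site outside $B$. Then $y\in\Pi'$, $t_y\le1.15\varphi$, and $d(a,y)\le\max\{h,\ r+32\mu t_\rho\}\le33h$. For every $z\in\Pi$ located in $B$ and every $x\in M$, inequality (9) gives

$$t_y+\frac{d(x,y)}\mu\le1.15\varphi+\frac{33h+r}\mu+\frac{d(x,z)}\mu\le35\,t_z+\frac{d(x,z)}\mu .$$

Hence $\varphi_\mu(\cdot\,;\Pi')\le35\varphi_\Pi$. Since $\mu_q(\Pi')\ge\mu/16$, it follows that $\varphi_{\Pi'}\le560\varphi_\Pi$.

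**The proxy.** Apply Lemma 12 to $\Pi'$. The resulting set $S$ satisfies $\varphi_S\le2800\varphi_\Pi\le A\varphi_\Pi$, so it is a proxy of $\Pi$. The parameters of $\Pi'$ satisfy $p'\ge p$, $c'\ge r$ and $h'\le\mu\varphi_\mu(a;\Pi')\le35h$. Since $\delta>h/8$ and $h\ge100r$,

$$W(S)=W(\Pi')\ge p\min\Big\{r,\ \frac{\delta^2}{35h}\Big\}\ge\frac{pr}{23}\ge\frac{pR}{CN}.$$

Together with (8), this gives $G\ge-CN^2W(S)$. This proves (5) and Lemma 11. ∎
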